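\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IU}{\mathbb{U}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\Op}{O_{\textup{p}}}
\newcommand{\op}{o_{\textup{p}}}
\newcommand{\Tp}{\Theta_{\textup{p}}}
\newcommand{\dTV}{d_{\textup{TV}}}
\newcommand{\supp}{\operatorname{supp}}

\title{Estimating the Parameters of a Curie-Weiss Model with Unobserved Random Couplings from a Subset of Spins}
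\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $N$ spins with independent Gaussian couplings of mean $\beta/N\geq0$ and variance $\gamma^{2}/N$. This includes the Curie-Weiss and the Sherrington-Kirkpatrick models. The couplings are drawn once and never observed, and the data are $n$ realisations of $K$ of the spins. If $\max(\beta,\gamma)>1$, which covers the whole spin glass phase, we construct an explicit estimator of $\gamma^{2}$ that is consistent as soon as $n$ and $K$ diverge, however slowly compared with $N$. The same construction estimates $\beta$ in the ferromagnetic phase. The rate we prove is logarithmic in $n$. If $\max(\beta,\gamma)\leq1$, a sample of fixed size carries no information as $N\rightarrow\infty$. For $\beta=0$, $\gamma<1$, and divergent $K$, the threshold for estimation is $nK\asymp N$. Finally, we show that samples of size independent of $N$ identify the interaction strengths of all orders in a generic mixed $p$-spin model, without field or Curie-Weiss term, if and only if its Parisi measure has infinite support.
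\end{abstract}

\section{Introduction}

Two mean-field models have shaped the theory of magnetic order. In the Curie-Weiss model, all pairs of spins interact with the same strength, and one number, the magnetisation, describes the ordered phase. In the model of Sherrington and Kirkpatrick \cite{SK}, each pair has its own random coupling, which may have either sign. Its ordered phase consists of a hierarchy of states with random weights, predicted by Parisi (see \cite{MPV}) and studied rigorously in \cite{Tal,PanUltra,PanBook} and many other works. Giving the random couplings a positive mean yields a family which contains both models \cite{Chen}.

If the spins are read as votes, the mean $\beta/N$ of the couplings measures the cohesion of a population, and their variance $\gamma^{2}/N$ measures how far it is divided by personal alliances and antagonisms. A statistician rarely knows any of the individual ties and can usually poll only a few voters. We ask whether the parameters can be recovered under these conditions.

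For $\gamma=0$, estimation from the votes of the entire population is studied in \cite{BMST}, and interacting groups are treated in \cite{BFGT}. Our starting point is the article of Ballesteros, Naumkin, and Toth \cite{BNT}, who observe $K$ out of $N$ voters on $n$ issues. They find that the asymptotic variance of their pair correlation estimator is of order $(N/K)^{2}$ for $\beta<1$, whereas for $\beta>1$ it stays bounded even if $K=2$. Order thus makes a small survey informative about an arbitrarily large population.

For $\gamma>0$, the rigorous results known to us use all $N$ spins. Chatterjee \cite{Cha} and Chen, Sen, and Wu \cite{CSW} estimate the temperature from one complete configuration when the coupling matrix is known up to a factor. The algorithms in \cite{GM,CK} learn all couplings from a number of complete configurations which is polynomial in $N$. The closest work is that of Yasuda and Obuchi \cite{YO}, who estimate the variance of unobserved couplings from complete configurations by the replica method and a Plefka expansion. Their approximation loses accuracy in the spin glass phase, and they name both this phase and hidden spins as problems for future work. The spin glass phase does present a real obstacle. Averages such as the mean squared pair correlation remain random as $N\rightarrow\infty$, so matching them to their expectations is not a consistent method when there is only one population.

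In this article, we prove three results.
\begin{enumerate}
\item A survey whose size does not depend on $N$ determines $\gamma$ to any given accuracy if $\max(\beta,\gamma)>1$, and it is asymptotically uninformative if $\max(\beta,\gamma)\leq1$. In the ferromagnetic phase, it also determines $\beta$ (Theorem \ref{thm:ordered}).
\item For $\beta=0$, $\gamma<1$, and $K\rightarrow\infty$, consistent estimation is possible if $nK/N\rightarrow\infty$ and impossible if $nK/N\rightarrow0$ (Theorem \ref{thm:high}).
\item For generic models with interactions of higher order and $\beta=0$, such surveys reveal exactly two things: the Parisi measure, and the derivative of the covariance function on its support. Hence they identify the model if and only if this support is infinite (Theorem \ref{thm:mixed}).
\end{enumerate}

The main tool is a matched pair design. We pair up some of the respondents and keep the issues on which exactly one pair disagrees. Suppose the same pair disagrees on two issues whose outcomes have overlap $R$. Pooled over many pairs, the odds that it splits the same way both times turn out to be $e^{4\gamma^{2}R}$, whatever the structure of the Gibbs measure. The reason is that the difference between the couplings of two partners plays no role as long as they agree. Each pair therefore supplies an independent sample of disorder within a single population, and $\gamma^{2}$ becomes the slope in a logistic regression.

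Several ingredients have precedents. Restricting attention to discordant pairs goes back to McNemar \cite{McN}, and our estimating equation has the form of a pseudolikelihood equation \cite{Bes}. The independence of increments of the Hamiltonian in orthogonal directions underlies the cavity method \cite{MPV} and is used systematically by Subag \cite{Sub}. Section \ref{sec:overlap} adapts the derivation of the Ghirlanda-Guerra identities \cite{GG} given in \cite{PanGG,ACconc}.

The design discards most observations, and the error bound we obtain is only slightly worse than $(\ln n)^{-1/2}$ at best. We do not claim that this rate is optimal. We also do not estimate $\beta$ outside the ferromagnetic phase.

Section \ref{sec:model} introduces the model. Section \ref{sec:results} defines the estimators and states the theorems, which are proved in Section \ref{sec:proofs}. The results we quote from the literature are collected in the Appendix.

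\section{\label{sec:model}The Curie-Weiss Model with Random Couplings}

Let $\IN_{N}:=\{1,\ldots,N\}$ and $\Omega_{N}:=\{-1,1\}^{N}$. In the proofs, we will switch spins off by setting them to $0$. For $x,y\in\{-1,0,1\}^{N}$, we write $xy$ for the coordinatewise product and $x\cdot y$ for the scalar product. The magnetisation and the overlap are
\[
m(x):=\frac{1}{N}\sum_{i=1}^{N}x_{i},\qquad R(x,y):=m(xy).
\]

\begin{defn}
A \emph{mixture} is a function $\xi(t)=\sum_{p\geq2}b_{p}^{2}t^{p}$ with $b_{p}\geq0$ and $\sum_{p}2^{p}b_{p}^{2}<\infty$. Given independent standard normal variables $g_{i_{1}\ldots i_{p}}$, called the \emph{disorder}, set
\[
H_{p}(x):=N^{-\frac{p-1}{2}}\sum_{i_{1},\ldots,i_{p}=1}^{N}g_{i_{1}\ldots i_{p}}x_{i_{1}}\cdots x_{i_{p}},\qquad H:=\sum_{p\geq2}b_{p}H_{p}.
\]
For $\beta\geq0$ and a non-empty set $E\subset\{-1,0,1\}^{N}$, the \emph{Gibbs measure} on $E$ is
\[
G_{E}(x):=\frac{1}{Z(E)}\exp\left(\frac{\beta N}{2}m(x)^{2}+H(x)\right),\quad x\in E,
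\]
where $Z(E)$ is the normalising constant. The votes of the population follow $G:=G_{\Omega_{N}}$. The case $\xi(t)=\gamma^{2}t^{2}/2$ with $\gamma\geq0$ is called the \emph{pair model}.
\end{defn}

In the pair model, $G(x)$ is proportional to $\exp(\sum_{i<l}J_{il}x_{i}x_{l})$ with independent $J_{il}\sim\mathcal{N}(\beta/N,\gamma^{2}/N)$. It is the Curie-Weiss model if $\gamma=0$ and the Sherrington-Kirkpatrick model if $\beta=0$. For any mixture,
\begin{equation}
\IE H(x)H(y)=N\xi(R(x,y)).\label{eq:cov}
\end{equation}
Hence the law of $H$ is invariant under permutations of the coordinates (exchangeability) and under $x\mapsto vx$ for $v\in\Omega_{N}$ (gauge invariance).

\begin{defn}
The disorder is drawn once. Given the disorder, $X^{(1)},\ldots,X^{(n)}$ are independent with distribution $G$. The \emph{sample} consists of the first $K\leq N$ coordinates of each $X^{(t)}$. Its distribution on $\Omega_{K}^{n}$, averaged over the disorder, is denoted by $\IQ_{\beta,\xi}$. The uniform distribution on $\Omega_{K}^{n}$ is denoted by $\IU$.
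\end{defn}

\begin{notation}
$\IP$ and $\IE$ refer to all randomness. The bracket $\langle\cdot\rangle_{E}$ is the average over independent configurations $x^{1},x^{2},\ldots$ drawn from $G_{E}$, and $R_{il}:=R(x^{i},x^{l})$. We omit the index if $E=\Omega_{N}$. Limits are taken along sequences of triples $(n,K,N)$ with $K\leq N$ and $N\rightarrow\infty$, while $\beta$ and $\xi$ stay fixed. We write $V=\Op(a)$ if $V/a$ is tight, $V=\op(a)$ if $V/a\rightarrow0$ in probability, and $V=\Tp(1)$ if $V\geq0$ and both $V$ and $1/V$ are $\Op(1)$. `With high probability' means with probability tending to $1$. Positive constants $c,C$ do not depend on $n$, $K$, $N$, or the number $k$ introduced below.
\end{notation}

\begin{defn}
The pair model is \emph{ferromagnetic} if there is a $\delta>0$ such that $G(|m|\leq\delta)\leq e^{-\delta N}$ with high probability.
\end{defn}

Lemma \ref{lem:ferro} shows that this holds if $\gamma\leq1<\beta$ or $\beta>2\ln2+\gamma^{2}/2$. For the location of the ferromagnetic boundary, which we will not need, see \cite{Chen,Pei}.

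Each mixture has a \emph{Parisi measure} $\mu_{\xi}$ on $[0,1]$ (Theorem \ref{thm:parisi}). It determines a law $\mathcal{R}_{\mu_{\xi}}$ of infinite overlap arrays (Theorem \ref{thm:GG}).

\begin{defn}
A mixture is \emph{generic} if the constants and the monomials $t^{p}$ with $b_{p}>0$ span a dense subspace of $C([-1,1])$. It is \emph{admissible} if it is generic, or if it is an even function and, for $\beta=0$, the law of $(|R_{il}|)_{i,l\geq1}$ under $\IE\langle\cdot\rangle$ converges to $\mathcal{R}_{\mu_{\xi}}$.
\end{defn}

\section{\label{sec:results}Estimators Based on Subsets of Votes}

\subsection{Matched Pair Estimators}

We choose an integer $k$ such that
\begin{equation}
k\rightarrow\infty,\qquad k^{2}\leq K,\qquad k=o(\ln n).\label{eq:k}
\end{equation}
This is possible whenever $n$ and $K$ diverge. The first $2k$ respondents form the pairs $(2a-1,2a)$, $a\in\IN_{k}$. The others are used to measure magnetisations and overlaps through
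\[
\hat{m}(x):=\frac{1}{K-2k}\sum_{i=2k+1}^{K}x_{i}.
\]
There are two designs. The index $j=1$ serves to estimate $\beta$, and $j=2$ serves to estimate $\gamma^{2}$.

\begin{defn}
Let $j\in\{1,2\}$. Pair $a$ is \emph{regular} in $x\in\Omega_{N}$ if $x_{2a}=(-1)^{j}x_{2a-1}$. Let $E_{0}^{j}$ be the set of configurations in which all $k$ pairs are regular, and $E_{a}^{j}$ the set of those in which pair $a$ is the only irregular pair. For a function $\varphi(r,\eta)$ on $[-1,1]\times\{-1,1\}$, define the statistics
\begin{align*}
\hat{\Lambda}_{1}(\varphi) & :=\frac{1}{n}\sum_{t=1}^{n}\sum_{a=1}^{k}\II\{X^{(t)}\in E_{a}^{1}\}\,\varphi\left(\hat{m}(X^{(t)}),X_{2a}^{(t)}\right),\\
\hat{\Lambda}_{2}(\varphi) & :=\frac{1}{n(n-1)}\sum_{s\neq t}\sum_{a=1}^{k}\II\{X^{(s)},X^{(t)}\in E_{a}^{2}\}\,\varphi\left(\hat{m}(X^{(s)}X^{(t)}),X_{2a}^{(s)}X_{2a}^{(t)}\right).
\end{align*}
The \emph{matched pair estimator} $\hat{\theta}_{j}$ is the solution $\theta\in\IR$ of
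\begin{equation}
\hat{\Lambda}_{j}\big(r\,(\eta-\tanh(2\theta r))\big)=0\label{eq:score}
\end{equation}
if there is exactly one, and $0$ otherwise.
\end{defn}

The left hand side of (\ref{eq:score}) is monotone in $\theta$ and can be evaluated in $O(n^{2}K)$ operations. The estimators use neither $N$ nor any knowledge of the phase.

\begin{thm}
\label{thm:ordered}Consider the pair model with $\beta,\gamma\geq0$.
\begin{enumerate}
\item If $\max(\beta,\gamma)>1$ and (\ref{eq:k}) holds, then $\hat{\theta}_{2}-\gamma^{2}=\Op(k^{-1/2})$.
\item If the model is ferromagnetic and (\ref{eq:k}) holds, then $\hat{\theta}_{1}-\beta=\Op(k^{-1/2})$.
\item If $\max(\beta,\gamma)\leq1$ and $n,K$ are fixed, then $\dTV(\IQ_{\beta,\xi},\IU)\rightarrow0$.
\end{enumerate}
\end{thm}

\begin{rem}
Condition (\ref{eq:k}) does not involve $N$, so we may choose the least favourable $N$ for each $(n,K,k)$. Thus, for $\max(\beta,\gamma)>1$ and $\varepsilon>0$, there are $n,K,k$ such that
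\[
\sup_{N\geq K}\IP\left\{ |\hat{\theta}_{2}-\gamma^{2}|>\varepsilon\right\} \leq\varepsilon.
\]
By statement 3, no estimator has this property for small $\varepsilon$ at two points of $[0,1]^{2}$ with different values of $\gamma$.
\end{rem}

\subsection{A Pair Correlation Estimator for the High Temperature Regime}

At high temperature, we apply the pair correlation statistic of \cite{BNT} to products of two observations:
\[
P:=\frac{1}{n(n-1)K(K-1)}\sum_{s\neq t}\;\sum_{i,l\in\IN_{K},\,i\neq l}X_{i}^{(s)}X_{i}^{(t)}X_{l}^{(s)}X_{l}^{(t)}.
\]

\begin{thm}
\label{thm:high}Consider the pair model with $\beta=0$ and $0\leq\gamma<1$.
\begin{enumerate}
\item If $K\rightarrow\infty$ and $nK/N\rightarrow\infty$, then $NP/(1+NP)\rightarrow\gamma^{2}$ in probability.
\item If $nK/N\rightarrow0$, then $\dTV(\IQ_{0,\xi},\IU)\rightarrow0$.
\end{enumerate}
\end{thm}

What matters here is the total number $nK$ of recorded votes, however it is divided between voters and issues.

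\subsection{Identifiability of Interactions of Higher Order}

\begin{thm}
\label{thm:mixed}Let $\beta=0$, and let $\xi$ and $\tilde{\xi}$ be mixtures.
\begin{enumerate}
\item Let $\xi$ be admissible. Suppose that $\xi'(q)\neq\tilde{\xi}'(q)$ for some $q\in\supp\mu_{\xi}$, or that $\tilde{\xi}$ is admissible and $\mu_{\tilde{\xi}}\neq\mu_{\xi}$. Then $\dTV(\IQ_{0,\xi},\IQ_{0,\tilde{\xi}})\rightarrow1$ whenever $n,K\rightarrow\infty$.
\item Let both mixtures be generic, with $\mu_{\xi}=\mu_{\tilde{\xi}}$ and $\xi'=\tilde{\xi}'$ on $\supp\mu_{\xi}$. Then $\dTV(\IQ_{0,\xi},\IQ_{0,\tilde{\xi}})\rightarrow0$ for all fixed $n,K$.
\item If $\xi$ is admissible and $\supp\mu_{\xi}$ is infinite, statement 1 applies to every mixture $\tilde{\xi}\neq\xi$. If $\xi$ is generic and $\supp\mu_{\xi}$ is finite, statement 2 applies to a continuum of mixtures $\tilde{\xi}$.
\end{enumerate}
\end{thm}

\begin{rem}
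For two generic mixtures, statements 1 and 2 cover all cases. Statement 2 is close to the known descriptions of spin distributions in \cite{PanSpin,AJ}, and we include a short proof. Statements 1 and 3 solve the corresponding inverse problem.
\end{rem}

\begin{rem}
The recent preprint \cite{AL} addresses the convergence required of even mixtures in the definition of admissibility, and \cite{Lop} proves full replica symmetry breaking for the Sherrington-Kirkpatrick model with $\gamma>1$. Granted these two results, statement 3 separates that model from every other mixture. Our proofs use neither of them.
\end{rem}

\section{\label{sec:proofs}Proofs of Theorems \ref{thm:ordered}, \ref{thm:high}, and \ref{thm:mixed}}

\subsection{Increments of the Hamiltonian}

In this subsection and the next, $\beta\geq0$ and $\xi$ are arbitrary. We fix $j\in\{1,2\}$, omit it from $E_{a}^{j}$ and $\hat{\Lambda}_{j}$, and write $\bar{x}:=x^{1}\cdots x^{j}$. Thus $m(\bar{x})$ is a magnetisation if $j=1$ and an overlap if $j=2$. For a fixed Lipschitz function $f:[-1,1]\rightarrow[0,\infty)$, set
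\[
Z_{f}(E):=Z(E)^{j}\left\langle f(m(\bar{x}))+\frac{1}{N}\right\rangle _{E}.
\]
The choice $f=0$ gives $Z(E)^{j}/N$, so bounds on ratios of $Z_{f}$ include bounds on ratios of $Z$.

\begin{lem}
\label{lem:incr}For $y,w\in\{-1,0,1\}^{N}$ with disjoint supports, let $U(y,w):=H(y+w)-H(y)$.
\begin{enumerate}
\item If $v\cdot w=0$, then $U(y,w)$ and $H(v)$ are uncorrelated.
\item If $w\cdot y'=w'\cdot y=0$, then
\[
\IE U(y,w)U(y',w')=N\xi\left(R(y,y')+\frac{w\cdot w'}{N}\right)-N\xi\left(R(y,y')\right).
\]
\item Let $I\subset\IN_{N}$. Let $D$ and $Y$ be non-empty sets of vectors with support equal to $I$ and to $\IN_{N}\setminus I$, respectively. For each integer $\ell$, there is a constant $C=C(\ell,\beta,\xi,f)$ such that
\[
\IE\left(\frac{Z_{f}(Y+D)}{Z_{f}(Y)}\right)^{\ell}\leq e^{C|I|}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first two statements follow from (\ref{eq:cov}). For the third, replace $y^{i}\in Y$ by $y^{i}+w^{i}$ with $w^{i}\in D$. Each Curie-Weiss term $\beta Nm^{2}/2$ changes by at most $\beta|I|$. The argument of $f$ changes by at most $|I|/N$, so $\ln(f+1/N)$ changes by at most $|I|$ times the Lipschitz constant of $f$. Also $1\leq|D|\leq2^{|I|}$. The ratio is therefore an average of
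\[
\exp\left(\sum_{i=1}^{j}U(y^{i},w^{i})+O(|I|)\right)
\]
with respect to a probability measure on $Y^{j}\times D^{j}$ which depends only on $H|_{Y}$. The variables $U(y,w)$ are independent of $H|_{Y}$, and they are centred Gaussian with variance at most $|I|\xi'(1)$. Jensen's inequality for the convex function $t\mapsto t^{\ell}$ on $(0,\infty)$ gives the claim.
\end{proof}

Let $Y_{a}$ be obtained from $E_{0}$ by setting both spins of pair $a$ to $0$. With $e_{i}$ the standard basis vectors, put $d_{a}:=e_{2a}-(-1)^{j}e_{2a-1}$. Then $E_{a}=Y_{a}+\{\pm d_{a}\}$, and $E_{0}$ is also of the form $Y_{a}+D$. We apply statement 3 with $I=\{2a-1,2a\}$ and with $I=\IN_{2k}$, followed by the Cauchy-Schwarz inequality. For each integer $\ell$, this yields
\begin{equation}
\IE\left(\frac{Z_{f}(E_{a})}{Z_{f}(E_{0})}\right)^{\ell}+\IE\left(\frac{Z_{f}(Y_{a})}{Z_{f}(E_{0})}\right)^{\ell}\leq C,\qquad\IE\,\frac{Z_{f}(\Omega_{N})}{Z_{f}(E_{0})}\leq e^{Ck}.\label{eq:ratios}
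\end{equation}
In particular, $1/G(E_{0})=\Op(e^{Ck})$.

\subsection{The Matched Pair Identity}

The next proposition is the central step. It holds at all temperatures and assumes nothing about the structure of $G$.

\begin{prop}
\label{prop:identity}Assume (\ref{eq:k}), and let $f\geq0$ be Lipschitz. Set $h(r):=\beta r$ if $j=1$ and $h:=\xi'$ if $j=2$, and
\[
\kappa:=k\,G(E_{0})^{j},\qquad M:=\frac{Z_{f}(E_{0})}{Z(E_{0})^{j}},\qquad\tau:=n^{-1/3}+K^{-1/2}.
\]
Then
\begin{align}
\kappa^{-1}\hat{\Lambda}\big(f(r)\big) & =M\,\Tp(1)+\Op(\tau),\label{eq:mass}\\
\kappa^{-1}\hat{\Lambda}\big(f(r)\,(\eta-\tanh(2h(r)))\big) & =M\,\Op(k^{-1/2})+\Op(\tau).\label{eq:identity}
\end{align}
\end{prop}

\begin{proof}
For $\varphi$ Lipschitz in its first argument, define
\[
\phi_{a}:=Z(E_{a})^{j}\left\langle \varphi(m(\bar{x}),\bar{x}_{2a})\right\rangle _{E_{a}},\qquad\Lambda(\varphi):=\frac{1}{k\,Z(E_{0})^{j}}\sum_{a=1}^{k}\phi_{a}.
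\]

\emph{Step 1: $\kappa^{-1}\hat{\Lambda}(\varphi)=\Lambda(\varphi)+\Op(\tau)$.} The sets $E_{a}$ are disjoint. Given the disorder, $\hat{\Lambda}(\varphi)$ is therefore a U-statistic with a bounded kernel, and its conditional variance is $O(1/n)$. After division by $\kappa$, it differs from its conditional mean by $\Op(e^{Ck}n^{-1/2})=\op(n^{-1/3})$.

The conditional mean of $\kappa^{-1}\hat{\Lambda}(\varphi)$ is $\Lambda(\varphi)$ with $\hat{m}$ in place of $m$. Under $\IE\langle\cdot\rangle_{E_{a}}$, the coordinates $2k+1,\ldots,N$ of $\bar{x}$ are exchangeable. The variance bound for sampling without replacement gives
\[
\IE\left\langle (\hat{m}(\bar{x})-m(\bar{x}))^{2}\right\rangle _{E_{a}}\leq\frac{2}{K-2k}+2\left(\frac{4k}{N}\right)^{2}\leq\frac{C}{K}.
\]
By (\ref{eq:ratios}) and the Cauchy-Schwarz inequality, replacing $\hat{m}$ by $m$ causes an error of order $K^{-1/2}$ in $L^{1}$.

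\emph{Step 2: proof of (\ref{eq:mass}).} By the definition of $Z_{f}$ and (\ref{eq:ratios}),
\[
\Lambda(f(r))=M\cdot\frac{1}{k}\sum_{a=1}^{k}\frac{Z_{f}(E_{a})}{Z_{f}(E_{0})}+\Op(1/N).
\]
The average on the right has bounded expectation. So does its reciprocal, which is at most the average of the reciprocals. Hence it is $\Tp(1)$.

\emph{Step 3: proof of (\ref{eq:identity}).} Let $\varphi(r,\eta):=f(r)(\eta-\tanh(2h(r)))$. Let $\mathcal{G}$ be the $\sigma$-algebra generated by the values of $H$ on $E_{0}\cup Y_{1}\cup\cdots\cup Y_{k}$, and let $U_{a}$ be the family $(U(y,\pm d_{a}))_{y\in Y_{a}}$.

A vector in which pair $a$ is regular or zero is orthogonal to $d_{a}$. This applies to all elements of $E_{0}$, of every $Y_{b}$, and of $E_{b}$ for $b\neq a$. By Lemma \ref{lem:incr} and joint Gaussianity, $\mathcal{G},U_{1},\ldots,U_{k}$ are independent. Since $\phi_{a}$ depends only on $\mathcal{G}$ and $U_{a}$, the variables $\phi_{1},\ldots,\phi_{k}$ are conditionally independent given $\mathcal{G}$.

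We calculate their conditional means. Write $x^{i}=y^{i}+\epsilon_{i}d_{a}$ with $y^{i}\in Y_{a}$ and $\epsilon_{i}=\pm1$, and put $r:=m(y^{1}\cdots y^{j})$ and $\eta:=\epsilon_{1}\cdots\epsilon_{j}$. Then $\bar{x}_{2a}=\eta$ and $m(\bar{x})=r+2\eta/N$. Thus
\[
\phi_{a}=Z(Y_{a})^{j}\left\langle \sum_{\epsilon\in\{-1,1\}^{j}}\varphi\left(r+\frac{2\eta}{N},\eta\right)\prod_{i=1}^{j}e^{U(y^{i},\epsilon_{i}d_{a})+\Delta_{i}}\right\rangle _{Y_{a}},
\]
where $\Delta_{i}$ is the increment of the Curie-Weiss term. All members of $U_{a}$ have the same variance $\sigma^{2}\leq2\xi'(1)$.
\begin{itemize}
\item If $j=1$, then $\Delta_{1}=2\beta r\eta+2\beta/N$, and the product has expectation $\exp(\sigma^{2}/2+\Delta_{1})$.
\item If $j=2$, then $\Delta_{1}=\Delta_{2}=0$ because $m(d_{a})=0$. By Lemma \ref{lem:incr}, the product has expectation $\exp(\sigma^{2}+N\xi(r+2\eta/N)-N\xi(r))$.
\end{itemize}
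In both cases, the expectation is $\exp(j\sigma^{2}/2+2\eta h(r))+O(1/N)$, uniformly in the $y^{i}$. For every real $u$,
\[
\sum_{\eta=\pm1}e^{\eta u}(\eta-\tanh u)=0.
\]
It follows that $|\IE[\phi_{a}\mid\mathcal{G}]|\leq CZ(Y_{a})^{j}/N$. By (\ref{eq:ratios}), the conditional means contribute $\Op(1/N)$ to $\Lambda(\varphi)$.

Finally, $|\phi_{a}|\leq2Z_{f}(E_{a})$, and $Z_{f}(E_{0})$ is $\mathcal{G}$-measurable. Conditional independence gives
\[
\IE\left(\frac{1}{k}\sum_{a=1}^{k}\frac{\phi_{a}-\IE[\phi_{a}\mid\mathcal{G}]}{Z_{f}(E_{0})}\right)^{2}\leq\frac{4}{k^{2}}\sum_{a=1}^{k}\IE\left(\frac{Z_{f}(E_{a})}{Z_{f}(E_{0})}\right)^{2}\leq\frac{C}{k}.
\]
Hence $\Lambda(\varphi)=M\,\Op(k^{-1/2})+\Op(1/N)$, and Step 1 completes the proof.
\end{proof}

\subsection{\label{sec:overlap}Overlap and Magnetisation in the Ordered Phase}

Identity (\ref{eq:identity}) is informative only if $M$ is not too small. We need this for most realisations of the disorder, so a lower bound on $\IE M$ would not suffice.

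We call a sequence of deterministic sets $E\subset\{-1,0,1\}^{N}$ \emph{thick} if $\min_{x\in E}R(x,x)\rightarrow1$ and $\ln Z(E)-\ln Z(\Omega_{N})=\op(N)$ for all $\beta$ and $\xi$. By Lemma \ref{lem:incr} and (\ref{eq:ratios}), the sets $\Omega_{N}$ and $E_{0}$ are thick, and so is $\{0\}^{K}\times\Omega_{N-K}$ for fixed $K$. We write $G_{E}^{0}$ for the Gibbs measure with the same disorder and $\beta=0$. As $Z(E)$ increases with $\beta$,
\begin{equation}
G_{E}(x)\leq e^{\beta Nm(x)^{2}/2}\,G_{E}^{0}(x).\label{eq:compare}
\end{equation}
We will also use the Cauchy-Schwarz inequality in the form
\begin{equation}
\langle m^{2}\rangle_{E}^{2}=\left(\frac{1}{N^{2}}\sum_{i,l}\langle x_{i}x_{l}\rangle_{E}\right)^{2}\leq\frac{1}{N^{2}}\sum_{i,l}\langle x_{i}x_{l}\rangle_{E}^{2}=\langle R_{12}^{2}\rangle_{E}.\label{eq:mR}
\end{equation}

\begin{lem}
\label{lem:overlap}Let $E$ be thick.
\begin{enumerate}
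\item If $\beta=0$ and $\xi$ is generic, the law of $(R_{il})_{i,l\geq1}$ under $\IE\langle\cdot\rangle_{E}$ converges to $\mathcal{R}_{\mu_{\xi}}$.
\item In the pair model with $\gamma>1$ and $\beta\geq0$, we have $\langle R_{12}^{2}\rangle_{E}=\Tp(1)$.
\item Let $\beta=0$, let $\xi$ be admissible, and let $\psi:[-1,1]\rightarrow[0,1]$ be continuous with $\int\psi\,d\mu_{\xi}>0$. Then $\langle\psi(R_{12})\rangle=\Tp(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $p$ with $b_{p}>0$. Set $u_{p}:=\int t^{p}\,d\mu_{\xi}$ and $T(x):=1-H_{p}(x)/(Nb_{p})$. Regard the limiting free energy $F$ of Theorem \ref{thm:parisi} as a function of $b_{p}$. By thickness, for $|\lambda|<b_{p}$,
\[
\frac{1}{N}\ln\sum_{x\in E}G_{E}^{0}(x)e^{\lambda H_{p}(x)}\rightarrow F(b_{p}+\lambda)-F(b_{p})
\]
in probability. The limit equals $\lambda b_{p}(1-u_{p})+o(\lambda)$ as $\lambda\rightarrow0$. We apply the exponential Markov inequality with small $\lambda$ of either sign. For every $\varepsilon>0$, it yields a $c>0$ such that
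\begin{equation}
G_{E}^{0}(|T-u_{p}|>\varepsilon)\leq e^{-cN}\quad\text{with high probability.}\label{eq:energy}
\end{equation}
For any $\beta$ and any deterministic $\Phi:E^{\ell}\rightarrow[-1,1]$, Gaussian integration by parts gives
\begin{equation}
\IE\left\langle \Phi\cdot\left(\ell R_{1,\ell+1}^{p}-\sum_{i=2}^{\ell}R_{1i}^{p}\right)\right\rangle _{E}=\IE\left\langle \Phi\,T(x^{1})\right\rangle _{E}+o(1).\label{eq:ibp}
\end{equation}
Moreover, $\IE\max_{x\in E}T(x)^{2}\leq C$, since $1-T$ consists of at most $3^{N}$ centred Gaussian variables of variance $O(1/N)$. Events whose probability under $\IE\langle\cdot\rangle_{E}$ vanishes therefore contribute $o(1)$ to the right hand side of (\ref{eq:ibp}).

\emph{Statement 1.} By (\ref{eq:energy}) and (\ref{eq:ibp}),
\[
\IE\left\langle \Phi\cdot\left(\ell\psi(R_{1,\ell+1})-\sum_{i=2}^{\ell}\psi(R_{1i})\right)\right\rangle _{E}=\IE\langle\Phi\rangle_{E}\int\psi\,d\mu_{\xi}+o(1)
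\]
holds for $\psi(t)=t^{p}$ whenever $b_{p}>0$. It also holds for constant $\psi$, and hence by density for all continuous $\psi$. Every subsequential limit of the overlap array thus satisfies the hypotheses of Theorem \ref{thm:GG}.

\emph{Statement 2.} Here $p=2$, and $u:=u_{2}/2$ is positive by Remark \ref{rem:RS}. Take $c$ from (\ref{eq:energy}) with $\varepsilon=u$, and choose $\delta>0$ with $\beta\delta^{2}/2<c$. By (\ref{eq:compare}), $G_{E}(T<u,\,|m|\leq\delta)=\op(1)$. Put
\[
\Phi_{\ell}:=\II\{|m(x^{1})|\leq\delta\}\prod_{i=2}^{\ell}(1-R_{1i}^{2}),\qquad\pi_{\ell}:=\IE\langle\Phi_{\ell}\rangle_{E}.
\]
Then (\ref{eq:ibp}) implies
\begin{equation}
\ell\,(\pi_{\ell}-\pi_{\ell+1})\geq u\,\pi_{\ell}-o(1).\label{eq:rec}
\end{equation}
So $\limsup_{N}\pi_{\ell}\leq\prod_{i<\ell}(1-u/i)$, which tends to $0$ as $\ell\rightarrow\infty$. On the other hand, by (\ref{eq:mR}),
\[
\langle\Phi_{\ell}\rangle_{E}\geq1-\delta^{-2}\langle R_{12}^{2}\rangle_{E}^{1/2}-\ell\langle R_{12}^{2}\rangle_{E}.
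\]
For each $\ell$, there is thus an $\varepsilon_{\ell}>0$ such that $\langle R_{12}^{2}\rangle_{E}\leq\varepsilon_{\ell}$ implies $\langle\Phi_{\ell}\rangle_{E}\geq1/2$. This event has probability at most $2\pi_{\ell}$, which proves the claim.

\emph{Statement 3.} By statement 1 or by admissibility, the law of $(|R_{il}|)$ converges to $\mathcal{R}_{\mu_{\xi}}$. The identities in Theorem \ref{thm:GG} then give (\ref{eq:rec}) for $\Phi_{\ell}:=\prod_{i=2}^{\ell}(1-\psi(|R_{1i}|))$ and $u:=\int\psi\,d\mu_{\xi}$. As $\langle\Phi_{\ell}\rangle\geq1-\ell\langle\psi(|R_{12}|)\rangle$, the preceding argument shows $\langle\psi(|R_{12}|)\rangle=\Tp(1)$. If $\xi$ is generic, the limit law of $R_{12}$ is carried by $[0,1]$, so dropping the absolute value causes an error $\op(1)$. If $\xi$ is even, then $G(x)=G(-x)$, and hence $2\langle\psi(R_{12})\rangle\geq\langle\psi(|R_{12}|)\rangle$.
\end{proof}

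\begin{lem}
\label{lem:ferro}The pair model is ferromagnetic if $\gamma\leq1<\beta$ or $\beta>2\ln2+\gamma^{2}/2$.
\end{lem}

\begin{proof}
Let $F$ be the limiting free energy for $\beta=0$. The configurations with $|m|\leq\delta$ contribute at most $\exp(NF+N\beta\delta^{2}/2+\op(N))$ to $Z(\Omega_{N})$. By Gaussian concentration, it suffices to show
\begin{equation}
\liminf_{N}\frac{1}{N}\IE\ln Z(\Omega_{N})>F.\label{eq:gain}
\end{equation}
The unanimous configuration gives the lower bound $\beta/2$, and $F\leq\ln2+\gamma^{2}/4$ by Jensen's inequality. This settles the second case.

Let $\gamma\leq1<\beta$, so that $F=\ln2+\gamma^{2}/4$ by Theorem \ref{thm:ALR}. With independent standard normal $\zeta_{i}$, define
\[
F_{N}(\gamma,s):=\frac{1}{N}\IE\ln\sum_{x\in\Omega_{N}}\exp\Big(H(x)+s\sum_{i}\zeta_{i}x_{i}\Big).
\]
We use $\beta m^{2}/2\geq sm-s^{2}/(2\beta)$ to bound the Curie-Weiss term by a constant field $s>0$. By gauge invariance, this field may be given independent random signs. Replacing the signs one at a time by the $\zeta_{i}$ changes the expected free energy by $O(s^{3})$, since the first two moments agree and the third derivative of the log-partition function in each $\zeta_{i}$ is $O(s^{3})$. Therefore
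\[
\frac{1}{N}\IE\ln Z(\Omega_{N})\geq F_{N}(\gamma,s)-\frac{s^{2}}{2\beta}-Cs^{3}.
\]
So (\ref{eq:gain}) follows once we show $\liminf_{N}F_{N}(\gamma,s)\geq F+s^{2}/2-o(s^{2})$ as $s\rightarrow0$.

For $\gamma=0$, this is immediate. Let $0<s<\gamma$. With brackets referring to the model with the Gaussian field,
\[
\partial_{\gamma}F_{N}=\frac{\gamma}{2}\left(1-\IE\langle R_{12}^{2}\rangle\right),\qquad\partial_{s}F_{N}=s\left(1-\IE\langle R_{12}\rangle\right).
\]
Jensen's inequality gives $0\leq F_{N}(\cdot,s)-F_{N}(\cdot,0)\leq s^{2}/2$. By convexity in $\gamma$,
\[
\partial_{\gamma}F_{N}(\gamma,s)\geq\frac{F_{N}(\gamma,s)-F_{N}(\gamma-s,s)}{s}\geq\frac{\gamma}{2}-\frac{3s}{4}-o(1).
\]
Hence $\limsup_{N}\IE\langle R_{12}^{2}\rangle\leq3s/(2\gamma)$. Integrating $\partial_{s}F_{N}$ and using Fatou's lemma, we obtain $\liminf_{N}F_{N}(\gamma,s)\geq F+s^{2}/2-O(s^{5/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ordered}}

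\begin{proof}[Proof of statements 1 and 2]
Let $j=2$ and $\theta_{0}=\gamma^{2}$ for statement 1, and $j=1$ and $\theta_{0}=\beta$ for statement 2. In both cases, $h(r)=\theta_{0}r$ and $\tau=O(1/k)$.

We first check that $\langle m(\bar{x})^{2}\rangle_{E_{0}}=\Tp(1)$. If $j=2$ and $\gamma>1$, this is Lemma \ref{lem:overlap}. In all other cases, the model is ferromagnetic, by assumption or by Lemma \ref{lem:ferro}. Then
\[
G_{E_{0}}(|m|\leq\delta)\leq G(|m|\leq\delta)/G(E_{0})=\Op(e^{Ck-\delta N})=\op(1).
\]
So $\langle m^{2}\rangle_{E_{0}}\geq\delta^{2}/2$ with high probability. This covers $j=1$, and (\ref{eq:mR}) covers $j=2$.

Let $\Psi(\theta)$ be the left hand side of (\ref{eq:score}) divided by $\kappa$. Applying (\ref{eq:identity}) to the positive and negative parts of $r$ gives $\Psi(\theta_{0})=\Op(k^{-1/2})$. By (\ref{eq:mass}), $S:=\kappa^{-1}\hat{\Lambda}(r^{2})=\Tp(1)$. If $S>0$, then $\Psi$ is strictly decreasing on $\IR$, and
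\[
\Psi'(\theta)\leq-\frac{2S}{\cosh^{2}(2\theta_{0}+2)},\qquad|\theta-\theta_{0}|\leq1.
\]
With high probability, $\Psi$ thus has exactly one zero, and it lies within $C|\Psi(\theta_{0})|/S=\Op(k^{-1/2})$ of $\theta_{0}$.
\end{proof}

\begin{proof}[Proof of statement 3]
By the entropy bound for binomial coefficients, the fraction of $x\in\Omega_{N}$ with $m(x)=r$ is at most $\exp(-N(r^{2}/2+r^{4}/12))$. Hence, for $\delta>0$,
\begin{equation}
2^{-N}\sum_{x\,:\,|m(x)|>\delta}e^{Nm(x)^{2}/2}\leq(N+1)e^{-N\delta^{4}/12}.\label{eq:binomial}
\end{equation}
We have $\IE e^{H(x)+H(y)}=\exp(N\gamma^{2}(1+R(x,y)^{2})/2)$, and the partition function for $\beta=0$ equals $2^{N}\exp(N\gamma^{2}/4+\op(N))$. Markov's inequality and (\ref{eq:binomial}) show that $(G^{0})^{\otimes2}(|R_{12}|>\delta)\leq e^{-N\delta^{4}/24}$ with high probability.

By gauge invariance, $\IE G^{0}(x)=2^{-N}$. So (\ref{eq:compare}) and (\ref{eq:binomial}) give $\IE G(|m|>\varepsilon)\rightarrow0$ for all $\varepsilon>0$. Choosing $\varepsilon^{2}<\delta^{4}/24$, we get
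\[
G^{\otimes2}(|R_{12}|>\delta)\leq2G(|m|>\varepsilon)+e^{N\varepsilon^{2}}(G^{0})^{\otimes2}(|R_{12}|>\delta)=\op(1).
\]
For a non-empty $A\subset\IN_{K}$, write $x_{A}:=\prod_{i\in A}x_{i}$. By exchangeability, $\IE\langle x_{A}\rangle^{2}=\IE\langle R_{12}^{|A|}\rangle+O(1/N)\rightarrow0$. The marginal of $G$ on the first $K$ spins therefore converges in probability to the uniform distribution, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}

Let $\rho_{A}:=\langle x_{A}\rangle$ and $\bar{Z}(E):=Z(E)/\IE Z(E)$. By Theorem \ref{thm:ALR}, $\bar{Z}(\Omega_{N})=\Tp(1)$.

\begin{proof}[Proof of statement 1]
Let $W_{A}:=\rho_{A}\bar{Z}(\Omega_{N})$. With $\zeta$ standard normal,
\begin{align}
\IE W_{A}^{2} & =2^{-N}\sum_{x\in\Omega_{N}}x_{A}e^{\gamma^{2}Nm(x)^{2}/2}=\IE\left[\tanh^{|A|}\left(\frac{\gamma\zeta}{\sqrt{N}}\right)\cosh^{N}\left(\frac{\gamma\zeta}{\sqrt{N}}\right)\right]\nonumber \\
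 & \leq N^{-|A|/2}\,\IE\left[|\zeta|^{|A|}e^{\gamma^{2}\zeta^{2}/2}\right].\label{eq:second}
\end{align}
For each fixed $d$, it follows that $S_{d}:=\sum_{A\subset\IN_{K},|A|=d}\rho_{A}^{2}=\Op(K^{d}N^{-d/2})$.

Given the disorder, $P$ is a U-statistic with kernel $\binom{K}{2}^{-1}\sum_{A}x_{A}y_{A}$. Here and in the next display, $A$ and $B$ run over the two-element subsets of $\IN_{K}$. We have
\begin{align*}
\Sigma & :=\sum_{A,B}\rho_{A\triangle B}^{2}=\binom{K}{2}+2(K-2)S_{2}+6S_{4}=\Op(K^{2}),\\
\Sigma' & :=\sum_{A,B}\rho_{A}\rho_{B}\rho_{A\triangle B}\leq S_{2}\sqrt{\Sigma}=\Op(K^{3}/N).
\end{align*}
By the variance formula for U-statistics, the conditional variance of $NP$ is at most
\[
N^{2}\binom{K}{2}^{-2}\left(\frac{4\Sigma'}{n}+\frac{2\Sigma}{n(n-1)}\right)=\Op\left(\frac{N}{nK}+\frac{N^{2}}{n^{2}K^{2}}\right)=\op(1).
\]

The conditional mean of $NP$ is the average $\bar{a}_{K}$ of $a_{il}:=N\rho_{\{i,l\}}^{2}$ over distinct $i,l\in\IN_{K}$. By Theorem \ref{thm:ALR}, $\bar{a}_{N}\rightarrow\gamma^{2}/(1-\gamma^{2})$ in probability. It remains to prove $\bar{a}_{K}-\bar{a}_{N}=\op(1)$, which is trivial for $\gamma=0$.

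Let $0<\gamma<\gamma_{1}<1$. The Ornstein-Uhlenbeck operator with correlation $\gamma/\gamma_{1}$, acting on the disorder, maps $W_{A}$ at parameter $\gamma_{1}$ to $W_{A}$ at parameter $\gamma$. Theorem \ref{thm:hyper} and (\ref{eq:second}) give $\IE|\sqrt{N}W_{\{1,2\}}|^{2+2\varepsilon}\leq C$ for some $\varepsilon>0$. Replacing $a_{il}$ by $a_{il}':=\min(a_{il},L)$ thus changes both averages by $L^{-\varepsilon}\Op(1)$, uniformly in $L$. By exchangeability, the second moments of the two truncated averages and the expectation of their product all equal $\IE a_{12}'a_{34}'+O(L^{2}/K)$. Their difference therefore tends to $0$ in $L^{2}$. Letting $L\rightarrow\infty$ finishes the proof.
\end{proof}

\begin{proof}[Proof of statement 2]
We first bound the fourth powers of all correlations among the observed spins, and then use this bound in a conditional second moment argument.

\emph{Step 1.} Let $Y:=\{0\}^{K}\times\Omega_{N-K}$, and identify $w\in\Omega_{K}$ with $(w,0,\ldots,0)$. Let $\sigma^{2}$ be the common variance of the $U(y,w)$, and set
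\[
V_{A}:=2^{-K}\sum_{w\in\Omega_{K}}w_{A}\left\langle e^{U(y,w)-\sigma^{2}/2}\right\rangle _{Y},\qquad A\subset\IN_{K}.
\]
Then $\rho_{A}=V_{A}/V_{\emptyset}$ and $\bar{Z}(\Omega_{N})=\bar{Z}(Y)V_{\emptyset}$. Both factors have expectation $1$ and their product is $\Tp(1)$, so each of them is $\Tp(1)$.

By Lemma \ref{lem:incr}, the $U(y,w)$ are independent of $H|_{Y}$, with covariance
\[
\gamma^{2}R(y,y')\,w\cdot w'+\frac{\gamma^{2}}{2N}(w\cdot w')^{2}.
\]
We expand $V_{A}^{4}$ using four configurations from $G_{Y}$, integrate over $U$, and linearise the squares with independent standard normal variables $\zeta_{il}$, $1\leq i<l\leq4$. The sum over $w^{1},\ldots,w^{4}$ then factorises over the $K$ sites:
\[
\IE\left[V_{A}^{4}\mid H|_{Y}\right]=\IE_{\zeta}\left\langle \omega_{1}^{|A|}\omega_{0}^{K-|A|}\right\rangle _{Y}.
\]
Here, with $\epsilon$ uniform on $\Omega_{4}$,
\[
t_{il}:=\gamma^{2}R_{il}+\frac{\gamma\zeta_{il}}{\sqrt{N}},\quad Q:=\sum_{i<l}t_{il}\epsilon_{i}\epsilon_{l},\quad\omega_{0}:=\IE_{\epsilon}e^{Q},\quad\omega_{1}:=\IE_{\epsilon}\epsilon_{1}\epsilon_{2}\epsilon_{3}\epsilon_{4}e^{Q}.
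\]
Let $\vartheta:=\sum_{i<l}|t_{il}|$. As $Q$ is centred and $|Q|\leq\vartheta$, we have $\omega_{0}\leq e^{\vartheta^{2}/2}$. As $\epsilon_{1}\epsilon_{2}\epsilon_{3}\epsilon_{4}$ is orthogonal to $1+Q$,
\[
|\omega_{1}|\leq\IE_{\epsilon}(e^{Q}-1-Q)=\omega_{0}-1\leq\vartheta^{2}e^{\vartheta^{2}/2}.
\]
For $0<2c'<1-\gamma^{2}$, the calculation in (\ref{eq:second}) gives
\[
\IE\left[\bar{Z}(Y)^{2}\langle e^{c'NR_{12}^{2}}\rangle_{Y}\right]\leq(1-\gamma^{2}-2c')^{-1/2}.
\]
Since $N\vartheta^{2}\leq72\max_{i<l}(NR_{il}^{2}+\zeta_{il}^{2})$, there is a $c>0$ with $\Gamma:=\IE_{\zeta}\langle e^{2cN\vartheta^{2}}\rangle_{Y}=\Op(1)$. Eventually $K\leq2cN$, and then $z^{d}\leq d!\,e^{z}$ for $z\geq0$ yields
\[
\IE\left[V_{A}^{4}\mid H|_{Y}\right]\leq\IE_{\zeta}\left\langle \vartheta^{2d}e^{K\vartheta^{2}/2}\right\rangle _{Y}\leq d!\,(cN)^{-d}\,\Gamma,\qquad d=|A|.
\]
There are at most $K^{d}/d!$ sets of size $d$. With $\lambda:=2K/(cN)$, we conclude that
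\[
\Xi:=\sum_{\emptyset\neq A\subset\IN_{K}}\lambda^{-|A|}\rho_{A}^{4}=\Op(1).
\]

\emph{Step 2.} Fix a large $L$, and let $\IQ^{L}$ be the law of the sample conditioned on $\{\Xi\leq L\}$. Then $\dTV(\IQ_{0,\xi},\IQ^{L})\leq\IP\{\Xi>L\}$. Let $\rho$ and $\rho'$ be the correlations for two independent disorders, both conditioned on this event, and let $v$ be independent and uniform on $\Omega_{K}$. The event is gauge invariant, so $(v_{A}\rho_{A}')_{A}$ has the same law as $\rho'$. By Parseval's identity,
\[
1+\chi^{2}(\IQ^{L},\IU)=\IE(1+W(v))^{n},\qquad W(v):=\sum_{\emptyset\neq A\subset\IN_{K}}\rho_{A}\rho_{A}'v_{A}.
\]
The terms with $|A|=1$ vanish because $G(x)=G(-x)$. By the Cauchy-Schwarz inequality, $\sum_{|A|=d}(\rho_{A}\rho_{A}')^{2}\leq L\lambda^{d}$. Once $n\lambda\leq1/2$, Theorem \ref{thm:hyper} gives, for $2\leq i\leq n$,
\[
\left(\IE_{v}|W|^{i}\right)^{2/i}\leq L\sum_{d\geq2}(i\lambda)^{d}\leq2L(i\lambda)^{2}.
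\]
Using $\IE_{v}W=0$ and $\binom{n}{i}\leq(en/i)^{i}$, we obtain
\[
\chi^{2}(\IQ^{L},\IU)\leq\sum_{i\geq2}\left(e\sqrt{2L}\,n\lambda\right)^{i}\rightarrow0,
\]
because $n\lambda\rightarrow0$. The claim follows on letting $L\rightarrow\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mixed}}

\begin{proof}[Proof of statement 1]
First suppose $\xi'(q)\neq\tilde{\xi}'(q)$ with $q\in\supp\mu_{\xi}$. Choose a Lipschitz function $\psi:[-1,1]\rightarrow[0,1]$ with $\psi(q)=1$ such that $\tanh(2\xi')-\tanh(2\tilde{\xi}')$ has constant sign and modulus at least $c$ on the support of $\psi$. Let $k\rightarrow\infty$ with $k=o(\ln\min(n,K))$. We apply Proposition \ref{prop:identity} with $j=2$ and let $M$ refer to $f=\psi$. Consider the event
\[
\mathcal{A}:=\left\{ \left|\hat{\Lambda}_{2}\big(\psi(r)(\eta-\tanh(2\tilde{\xi}'(r)))\big)\right|>k^{-1/4}\hat{\Lambda}_{2}(\psi(r))+\sqrt{\tau}\,\hat{\Lambda}_{2}(1)\right\} ,
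\]
which depends only on the sample, and divide both sides by $\kappa$. Under either mixture, (\ref{eq:mass}) shows that the right hand side becomes $(k^{-1/4}M+\sqrt{\tau})\,\Tp(1)$.

Under $\tilde{\xi}$, the left hand side becomes $M\Op(k^{-1/2})+\Op(\tau)$ by (\ref{eq:identity}), so the probability of $\mathcal{A}$ tends to $0$. Under $\xi$, it is at least $cM\,\Tp(1)-M\Op(k^{-1/2})-\Op(\tau)$. Moreover,
\[
M\geq\langle\psi(R_{12})\rangle\,\frac{Z_{\psi}(E_{0})}{Z_{\psi}(\Omega_{N})}.
\]
Lemma \ref{lem:overlap} and (\ref{eq:ratios}) give $1/M=\Op(e^{Ck})$, and hence $\sqrt{\tau}=\op(M)$. So the probability of $\mathcal{A}$ under $\xi$ tends to $1$.

Now suppose both mixtures are admissible and $\mu_{\xi}\neq\mu_{\tilde{\xi}}$. Choose $q\in(0,1]$ such that $\alpha:=\mu_{\xi}([0,q))$ differs from $\mu_{\tilde{\xi}}([0,q))$. By Theorem \ref{thm:GG}, the relation $R_{il}\geq q$ is an equivalence relation under $\mathcal{R}_{\mu_{\xi}}$. Given the classes of $\IN_{\ell}$, the index $\ell+1$ joins a class of size $d$ with probability $(d-\alpha)/\ell$. By Theorem \ref{thm:CRP}, the array determines $\alpha$ almost surely. Hence $\mathcal{R}_{\mu_{\xi}}$ and $\mathcal{R}_{\mu_{\tilde{\xi}}}$ are mutually singular.

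For every $\varepsilon>0$, there is therefore a continuous $[0,1]$-valued function of finitely many entries whose expectations under these two laws differ by at least $1-\varepsilon$. We evaluate it at the absolute values of the observed overlaps $K^{-1}\sum_{i\leq K}X_{i}^{(s)}X_{i}^{(t)}$. By exchangeability, these equal $R(X^{(s)},X^{(t)})+\Op(K^{-1/2})$. Admissibility and Lemma \ref{lem:overlap} now give $\liminf\dTV(\IQ_{0,\xi},\IQ_{0,\tilde{\xi}})\geq1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of statement 2]
Let $Y:=\{0\}^{K}\times\Omega_{N-K}$, and let $\sigma^{2}\leq K\xi'(1)$ be the common variance of $U(y,w)$ for $y\in Y$ and $w\in\Omega_{K}$. The marginal of $G$ on the first $K$ spins is proportional to $V(w):=\langle e^{U(y,w)-\sigma^{2}/2}\rangle_{Y}$. By Lemma \ref{lem:incr}, $V(w)=\Tp(1)$. The probability of any given sample is the expectation of a bounded continuous function of $V\in(0,\infty)^{\Omega_{K}}$. It suffices to show that the bounded Lipschitz distance between the laws of $V$ under $\xi$ and $\tilde{\xi}$ tends to $0$.

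Draw $y^{1},\ldots,y^{\ell}$ independently from $G_{Y}$. Replacing $\langle\cdot\rangle_{Y}$ by the average over these configurations changes $V$ by $O(\ell^{-1/2})$ in $L^{2}$, uniformly in $N$. Given the $y^{i}$, the $U(y^{i},w)$ are Gaussian with covariance $w\cdot w'\,\xi'(R_{il})+O(1/N)$. By Lemma \ref{lem:overlap}, the approximation converges in law to
\begin{equation}
\left(\frac{1}{\ell}\sum_{i=1}^{\ell}e^{w\cdot z^{i}-K\xi'(1)/2}\right)_{w\in\Omega_{K}}.\label{eq:limitV}
\end{equation}
Here $(R_{il})$ has law $\mathcal{R}_{\mu_{\xi}}$, and given this array, the $z^{i}\in\IR^{K}$ are centred Gaussian with $\IE z^{i}(z^{l})^{\top}=\xi'(R_{il})\,\mathrm{Id}$.

The off-diagonal entries lie in $\supp\mu_{\xi}$, so the covariances for $\xi$ and $\tilde{\xi}$ differ only for $i=l$. Assume without loss of generality that $\tilde{\xi}'(1)\geq\xi'(1)$. The vectors for $\tilde{\xi}$ are obtained by adding independent Gaussian noise to the $z^{i}$. For each $w$, this multiplies the summands in (\ref{eq:limitV}) by independent factors with mean $1$ and bounded variance, which changes the average by $O(\ell^{-1/2})$ in $L^{2}$. We conclude by letting $\ell\rightarrow\infty$.
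\end{proof}

\begin{proof}[Proof of statement 3]
If $\tilde{\xi}\neq\xi$, then $\xi'-\tilde{\xi}'$ is analytic and not identically zero in the disc $|t|<2$. It has finitely many zeros in $[0,1]$, which proves the first claim.

Now let $\xi$ be generic, let $\mu:=\mu_{\xi}$ have finite support, and let $q_{1},\ldots,q_{d}$ be its positive atoms, where $d\geq0$. By genericity, $b_{p}>0$ for infinitely many even $p$. Choose $2d+1$ such indices. Some non-zero linear combination $\Pi$ of the corresponding monomials satisfies the $2d$ linear conditions $\Pi(q_{i})=\Pi'(q_{i})=0$.

By Descartes' rule of signs, $\Pi$ has at most $2d$ positive zeros, counted with multiplicity. So the $q_{i}$ are its only positive zeros and each is exactly double. As $\Pi$ is even, it has constant sign, and we may assume $\Pi\geq0$ on $\IR$. Also $\Pi(0)=\Pi'(0)=0$.

For small $\varepsilon>0$, the function $\xi_{\varepsilon}:=\xi-\varepsilon\Pi$ is a generic mixture with $\xi_{\varepsilon}=\xi$ and $\xi_{\varepsilon}'=\xi'$ on $\supp\mu$. Gaussian integration by parts gives
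\[
\frac{d}{d\varepsilon}\,\frac{1}{N}\IE\ln Z(\Omega_{N})=-\frac{1}{2}\big(\Pi(1)-\IE\langle\Pi(R_{12})\rangle\big)\geq-\frac{\Pi(1)}{2}.
\]
Together with formula (\ref{eq:parisi}), this yields
\[
F(\xi_{\varepsilon})\geq F(\xi)-\frac{\varepsilon\Pi(1)}{2}=\mathcal{P}_{\xi}(\mu)-\frac{\varepsilon\Pi(1)}{2}=\mathcal{P}_{\xi_{\varepsilon}}(\mu).
\]
Thus $\mu$ minimises $\mathcal{P}_{\xi_{\varepsilon}}$, and $\mu_{\xi_{\varepsilon}}=\mu$ by uniqueness. Statement 2 applies to $\tilde{\xi}=\xi_{\varepsilon}$ for all small $\varepsilon>0$.
\end{proof}

\appendix

\section*{Appendix}

We state the results from the literature which are used in the proofs. Throughout, $\beta=0$.

The Parisi functional $\mathcal{P}_{\xi}$ is the weakly continuous functional on probability measures on $[0,1]$ which is given as follows for a measure $\nu$ with finite support $q_{0}<\cdots<q_{d}$. Let $\alpha_{i}:=\nu([0,q_{i}])$. Let $z_{0},\ldots,z_{d}$ be independent centred Gaussian variables such that $z_{0}+\cdots+z_{i}$ has variance $\xi'(q_{i})$. Set $B_{d}:=\ln(2\cosh(z_{0}+\cdots+z_{d}))$ and $B_{i}:=\alpha_{i}^{-1}\ln\IE[e^{\alpha_{i}B_{i+1}}\mid z_{0},\ldots,z_{i}]$ for $i<d$. Then
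\begin{equation}
\mathcal{P}_{\xi}(\nu)=\IE B_{0}+\frac{\xi(1)-\xi'(q_{d})}{2}+\frac{1}{2}\int\big(t\xi'(t)-\xi(t)\big)\,d\nu(t).\label{eq:parisi}
\end{equation}

\begin{thm}[Parisi Formula]
\label{thm:parisi}For every mixture, $N^{-1}\ln Z(\Omega_{N})$ converges in probability and in mean to $F(\xi):=\min_{\nu}\mathcal{P}_{\xi}(\nu)$. The minimiser $\mu_{\xi}$ is unique. The function $F$ is differentiable in each $b_{p}$, with $\partial F/\partial b_{p}=b_{p}(1-\int t^{p}\,d\mu_{\xi})$.
\end{thm}

See \cite{Tal,PanParisi} for the formula, \cite{ACunique} for uniqueness, and \cite[Chapter 3]{PanBook} for differentiability.

\begin{rem}
\label{rem:RS}In the pair model, (\ref{eq:parisi}) gives $\mathcal{P}_{\xi}(\delta_{q})=\mathcal{P}_{\xi}(\delta_{0})+\gamma^{2}(1-\gamma^{2})q^{2}/4+O(q^{3})$. Hence $\mu_{\xi}\neq\delta_{0}$ if $\gamma>1$.
\end{rem}

\begin{thm}[{\cite{PanUltra}, \cite[Chapter 2]{PanBook}}]
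\label{thm:GG}Let $\mu$ be a probability measure on $[0,1]$. There is exactly one law $\mathcal{R}_{\mu}$ of symmetric positive semi-definite arrays $(R_{il})_{i,l\geq1}$ with unit diagonal which is invariant under finite permutations of the indices and satisfies the Ghirlanda-Guerra identities: for each $\ell\geq1$, the conditional law of $R_{1,\ell+1}$ given $(R_{il})_{i,l\leq\ell}$ is $\ell^{-1}(\mu+\sum_{i=2}^{\ell}\delta_{R_{1i}})$. Under this law, $R_{12}\geq\min(R_{13},R_{23})$ almost surely.
\end{thm}

\begin{thm}
\label{thm:ALR}Consider the pair model with $\gamma<1$.
\begin{enumerate}
\item $\ln(Z(\Omega_{N})/\IE Z(\Omega_{N}))$ converges in law to a real random variable. In particular, $F=\ln2+\gamma^{2}/4$, and this formula extends to $\gamma=1$ by continuity.
\item $N^{-1}\sum_{i,l=1}^{N}\langle x_{i}x_{l}\rangle^{2}\rightarrow(1-\gamma^{2})^{-1}$ in probability.
\end{enumerate}
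\end{thm}

The first statement is from \cite{ALR}. For the second, \cite{BSXY} shows that the matrix $(\langle x_{i}x_{l}\rangle)$ differs from $(1+\gamma^{2}-J)^{-1}$ by $\op(1)$ in operator norm, where $J$ is the symmetric coupling matrix. The integral of $(1+\gamma^{2}-\gamma t)^{-2}$ against the semicircle law on $[-2,2]$ is $(1-\gamma^{2})^{-1}$.

\begin{thm}[Hypercontractivity \cite{Bon,Nel}]
\label{thm:hyper}Let $p\geq2$. If $v$ is uniform on $\Omega_{K}$, then $\Vert\sum_{A}a_{A}v_{A}\Vert_{p}^{2}\leq\sum_{A}(p-1)^{|A|}a_{A}^{2}$ for all real coefficients $a_{A}$. On Gaussian space, the Ornstein-Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^{2}$ to $L^{p}$.
\end{thm}

\begin{thm}[{\cite[Chapter 3]{Pit}}]
\label{thm:CRP}Let $\alpha\in[0,1]$. Build a random partition of $\IN$ by letting $\ell+1$ join each class of $\IN_{\ell}$ of size $d$ with probability $(d-\alpha)/\ell$, and start a new class otherwise. Then the number of classes of $\IN_{\ell}$ is $\ell^{\alpha+o(1)}$ almost surely.
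\end{thm}

\end{document}
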